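# Harmless Sensor Attacks on Discrete Event Systems and the Decidability Boundary for Static Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which sensor attacks on discrete event systems are harmless, in the sense that every specification achievable with intact sensors is still the large language of some supervisor. We focus on static attacks, which replace each event by a string from a regular language depending only on that event, and we require harmlessness for all plants over a given set of sensed events. We show that such an attack is harmless if and only if every event string has an observation shared with no other event string. We then classify the decision problem by the number $k$ of sensed events and the maximal length $\ell$ of attack strings, with the message alphabet as part of the input. The problem is decidable if and only if $k=1$ or $\ell\le 2$, and it is PSPACE-complete for $k\ge2$ and $\ell=2$. The decidable classes are exactly those in which every harmless attack can be compensated by a finite-state filter. We further show that, without a length bound, the problem is undecidable for two sensed events even if only one is attackable and its attack language is finite.

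## I. Introduction

Cyber-physical systems close their feedback loops over networks, where sensor reports can be deleted, replaced or forged. Protecting a channel is costly, and the decision to do so is often taken before the control requirements are final. A designer therefore needs to know whether a given vulnerability can cost anything at all.

At the level of discrete event systems, the specifications achievable without attacks are characterized by controllability and observability [1]. Many extensions are known. Nondeterministic sensor outputs are treated in [2], and bounded alterations of sensor readings in [3]. In [4], observability is generalized to attacked observations and, for insertion-removal attacks, reduced to conventional observability tests. In [5], attacks are transducers, and a supervisor that may generate control symbols is built from the inverse of the attack.

Zheng, Shu and Lin [6] let the attacker replace a transition by any string of an attack language. They bound the supervised behavior from above by the large language, and prove that a specification is a large language exactly when it is CA-controllable and CA-observable. Their model has been extended to coordination control [7], to the small language [8], and to deterministic control [9]. A doubly exponential test for CA-observability is given in [10].

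These works examine one specification at a time. We instead fix the attack and ask whether it destroys *any* specification. If it destroys none, we call it harmless. The question is nontrivial because CA-observability asks only for *some* suitable observation of each string. An attack can therefore make most observations ambiguous and still be harmless. To our knowledge, this question has not been studied.

The closest mathematical results lie outside control. Our comparison of attacks is a nondeterministic analogue of Blackwell's comparison of experiments [11]. For one sensed event, the unambiguous observations are the numerically decipherable words of Bell, Reidenbach and Shallit [12], who show that these need not form a context-free language even for a finite set of factors. Simulating counters by staggered factorizations of one string is an idea from undecidability proofs for the equivalence of finite substitutions, which go back to Lisovik; see [13], [14]. Those results compare two substitutions on the same string. Harmlessness compares each string with all others under one substitution.

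This paper goes beyond the works above in four respects. (1) Harmless static attacks are characterized by private observations. (2) For static attacks, the decidability boundary is located exactly in terms of the number of sensed events and the length of attack strings. (3) The same boundary determines whether harmlessness guarantees one finite-state filter that adapts all conventional supervisors. (4) Undecidability is proved for one attackable and one secure event, although each single specification can be checked by [10].

Section II recalls the model and Section III states the problem. Section IV gives the characterization. Section V solves the decidable cases, and Section VI shows that all other cases are undecidable. Section VII treats a single attackable event, and Section VIII concludes. The proofs are collected in the appendices.

## II. Discrete event systems under cyber attacks

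We use the model of [6]. The plant is a finite deterministic automaton $G=(Q,\Sigma,\delta,q_0)$ with language $L(G)$. The observable, controllable and uncontrollable events form the sets $\Sigma_o$, $\Sigma_c$ and $\Sigma_{uc}$, and $P:\Sigma^*\to\Sigma_o^*$ is the natural projection. The attacker can override the commands for the events in a fixed set $\Sigma_c^a\subseteq\Sigma_c$.

A sensor attack $\pi$ assigns a nonempty regular language $A_{tr}\subseteq\Sigma_o^*$ to each observable transition $tr$. If the event $\sigma$ of $tr$ is not attackable, then $A_{tr}=\{\sigma\}$. The set $\Phi^\pi(s)$ of observations of $s\in L(G)$ is the concatenation of the languages $A_{tr}$ along the observable transitions of $s$. Intact sensors are described by the attack $\iota$ with $\Phi^\iota(s)=\{P(s)\}$.

A supervisor is a mapping $\mathcal S:\Sigma_o^*\to2^\Sigma$ with $\Sigma_{uc}\subseteq\mathcal S(t)$ for all $t$.

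**Definition 1** ([6]). The *large language* $L_a(\mathcal S^a/G)$ contains $\varepsilon$. It contains $s\sigma$ if and only if it contains $s$, $s\sigma\in L(G)$, and
$$\sigma\in\Sigma_{uc}\cup\Sigma_c^a\cup\bigcup_{t\in\Phi^\pi(s)}\mathcal S(t).\tag{1}$$

We write $\mathcal K(\pi)$ for the family of the large languages of all supervisors under $\pi$.

As in [7], an attack is *static* if its languages depend only on the event. A static attack is given by a nonempty set $E\subseteq\Sigma_o$ of *sensed events* and languages $A_\sigma$ for $\sigma\in E$. It acts on every *plant over $E$*, that is, every plant whose observable transitions have their events in $E$. Symbols of $\Sigma_o-E$ are *foreign*: only the attacker sends them. We write
$$\Phi(\sigma_1\cdots\sigma_n)=A_{\sigma_1}\cdots A_{\sigma_n},$$
and call $s\in E^*$ a *source* of $t$ if $t\in\Phi(s)$. A *factorization* of $t$ is a decomposition of $t$ into attack strings.

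## III. Problem statement

**Definition 2.** An attack $\pi$ is *harmless for $G$* if $\mathcal K(\iota)\subseteq\mathcal K(\pi)$. A static attack is *harmless* if it is harmless for every plant over $E$, whatever the unobservable events and the sets $\Sigma_c$ and $\Sigma_c^a$ are.

**Harmless Attack Problem, HAP$(k,\ell)$:** Given an alphabet $\Sigma_o$ and a static attack with $|E|=k$ whose attack strings have length at most $\ell$, decide whether the attack is harmless.

Here $k,\ell\ge1$, and $\ell=\infty$ permits arbitrary regular attack languages.

## IV. Filters and private observations

We first compare two attacks on one plant. A *filter from $\pi$ to $\pi'$* is a relation $F\subseteq\Sigma_o^*\times\Sigma_o^*$ such that
$$(\forall s\in L(G))\quad F(\Phi^\pi(s))=\Phi^{\pi'}(s).$$
It is *finite-state* if it is realized by a finite, possibly nondeterministic, transducer.

An unobservable event $\kappa\in\Sigma_c-\Sigma_c^a$ is a *stop event* if $G$ has a state $q_\kappa\ne q_0$ without outgoing transitions whose incoming transitions are exactly $(q,\kappa,q_\kappa)$ for all $q\neq q_\kappa$. It models a protected shutdown command.

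**Theorem 1.** If there is a filter from $\pi$ to $\pi'$, then $\mathcal K(\pi')\subseteq\mathcal K(\pi)$. Conversely, if $G$ has a stop event and every regular member of $\mathcal K(\pi')$ belongs to $\mathcal K(\pi)$, then such a filter exists.

A static attack is itself a filter from $\iota$ to $\pi$, so it satisfies $\mathcal K(\pi)\subseteq\mathcal K(\iota)$. Its harmlessness thus means that observability and CA-observability select the same CA-controllable specifications.

A *filter for $\pi$* is a filter $F$ from $\pi$ to $\iota$. It turns every supervisor $\mathcal S'$ designed for intact sensors into the supervisor
$$\mathcal S(t)=\Sigma_{uc}\cup\bigcup_{t'\in F(t)}\mathcal S'(t'),\tag{2}$$
which has the same large language under $\pi$.

**Definition 3.** An observation $t\in\Phi^\pi(L(G))$ is *private* if all $s\in L(G)$ with $t\in\Phi^\pi(s)$ have the same projection $P(s)$.

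For static attacks, filters and privacy refer to the two-state plant $G_E$, which has a stop event and a self-loop at $q_0$ for each event of $E$. An observation is then private exactly when it has one source.

**Theorem 2.**

1. A filter for $\pi$ exists if and only if every $s\in L(G)$ has a private observation. A finite-state filter exists if and only if some regular set of private observations meets every $\Phi^\pi(s)$.
2. If every $s\in L(G)$ has a private observation, then $\pi$ is harmless for $G$. The converse holds if $G$ has a stop event.
3. A static attack is harmless if and only if every $s\in E^*$ has an observation whose only source is $s$.

**Example 1.** Let $E=\{a,b\}$, $A_a=\{a,b\}$ and $A_b=\{b\}$. The string $b$ has no private observation. Indeed, a large language of $G_E$ that contains $a$ and $b\kappa$ also contains $a\kappa$. Now add a foreign symbol $c$ to $A_b$. Writing $c$ for each $b$ gives a private observation of any string, so the enlarged attack is harmless. Harmlessness is therefore not monotone in the attack languages.

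**Remark 1.** Harmlessness preserves the achievable upper bounds. It does not say that an attacker cannot block the plant. It is nevertheless not tied to upper bounds. For $\Sigma_c^a=\emptyset$, the small language [8] is obtained by replacing the union over $t$ in (1) with an intersection. Appendix A shows that Theorem 1, and hence Theorem 2, also holds for small languages. The supervisors for the two bounds may differ.

**Remark 2.** Suppose that $\Sigma_o=E$ and that $\sigma\in A_\sigma$ for all $\sigma$. Then every string is a source of itself, so a string $y\in A_\sigma-\{\sigma\}$ has no private observation. Hence a nontrivial harmless static attack either uses foreign symbols or excludes some truthful report. Our lower bounds allow all truthful reports and use foreign symbols. Remark 3 covers the other possibility.

**Proposition 1.** The static attacks that are not harmless form a recursively enumerable set. So do the static attacks that have a finite-state filter.

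## V. Solutions to the harmless attack problem

The elementary attacks listed in [6] are deletion, replacement, and insertion of one symbol. They all have length at most two.

**Theorem 3.** HAP$(k,1)$ is solvable in polynomial time. HAP$(k,2)$ is in PSPACE, and it is PSPACE-complete for every $k\geq2$. Every harmless static attack with $\ell\le2$ has a finite-state filter.

The proof constructs a small automaton for the private observations. For longer attack strings, no finite automaton need exist, even when $k=1$ [12]. With one sensed event, however, a periodic family of private observations always suffices.

**Theorem 4.** Let $E=\{b\}$ and let $A_b$ be regular. The attack is harmless if and only if there is $x\in A_b^+$ all of whose powers are private. In that case it has a finite-state filter. Consequently, HAP$(1,\infty)$ is decidable.

**Example 2.** For $A_b=\{b,bb\}$, the observation $b$ is private, but $A_b^2\subseteq A_b\cup A_b^3$. The attack is not harmless. For $A_b=\{b,c,bb,cc\}$, the private observations are the strings in which $b$ and $c$ alternate. This attack is harmless with $x=bc$, although no single attack string can serve as $x$.

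## VI. Undecidability for attack strings of length three

With attack strings of length three, two factorizations of one observation can drift arbitrarily far apart. We control the drift as follows.

Let $I$ be a finite set of *tracks*. A *tick* is a pair $(T,\sigma)$ with $\emptyset\ne T\subseteq I$ and $\sigma\in E$. It is *on* the tracks in $T$. In a string of ticks, track $i$ *spells* the sequence of events of the ticks on $i$.

Let $R$ be a regular set of nonempty tick strings, each ending with a tick on all tracks. Choose a trim automaton $\mathcal T$ for $R$ in which the initial state has no incoming transition and every other state remembers the last tick. A state *carries* the tracks of that tick, and the initial state carries all tracks. Marked states also carry all tracks.

We use the transitions of $\mathcal T$ as foreign symbols, so that paths are strings over $\Sigma_o$. An *$i$-segment* is a nonempty path whose first and last states carry $i$ and whose inner states do not. Its *event* is the event of its last tick. Cutting a path at the states that carry $i$ gives the following fact.

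**(F)** A path between two states that carry $i$ is a product of $i$-segments in exactly one way. Their events form the string spelled by track $i$.

For $E=\{a,b\}$, the following pairs of symbols are *legal*:

- two consecutive transitions;
- $a$ followed by a transition leaving the initial state;
- a transition entering a marked state, followed by $a$;
- the pair $aa$.

All other pairs are *illegal*, including every pair that contains $b$.

**Example 3.** Let an accepting path $e_1\cdots e_7$ have the track sets $\{1\},\{1\},\{2\},\{1\},\{2\},\{2\},\{1,2\}$. Its two factorizations into segments are
$$e_1\mid e_2\mid e_3e_4\mid e_5e_6e_7\qquad\text{and}\qquad e_1e_2e_3\mid e_4e_5\mid e_6\mid e_7.$$
If each segment is an attack string for its event, the path can be private only if both tracks spell the same string.

The difficulty is that a static attack has no memory, so segments can also be concatenated in ways that are not paths. Appendix F adds attack strings, still of length at most three, that prevent such concatenations from being private.

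**Theorem 5.** HAP$(2,3)$ is undecidable, even if $\sigma\in A_\sigma$ for both sensed events.

This completes the classification.

**Theorem 6.** For $k\ge1$ and $1\le\ell\le\infty$, the following are equivalent.

1. HAP$(k,\ell)$ is decidable.
2. Every harmless instance of HAP$(k,\ell)$ has a finite-state filter.
3. $k=1$ or $\ell\le2$.

## VII. Attacks on a single event

In Theorem 5 both events are attackable, and the alphabet grows with the instance. Neither feature is needed if attack strings may be long. Adding one secure event to the setting of Theorem 4 already destroys decidability.

**Theorem 7.** Fix $E=\{a,b\}$ and two foreign symbols. From a deterministic two-counter machine $M$, started with empty counters, one can construct a static attack with $A_a=\{a\}$ and a finite language $A_b\ni b$ such that

1. the attack is harmless if and only if $M$ does not halt;
2. the attack has a finite-state filter if and only if $M$ repeats a configuration.

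For static attacks with these fixed alphabets, $A_a=\{a\}$ and finite $A_b\ni b$, harmlessness is $\Pi^0_1$-complete and the existence of a finite-state filter is $\Sigma^0_1$-complete.

It follows that, even on the fixed two-state plant $G_E$, no computable function of the attack bounds the size of the smallest regular specification that it destroys. Otherwise, finitely many runs of the test in [10] would decide harmlessness.

**Remark 3.** Encode all four symbols by distinct strings of length two over $\{a,b\}$. This preserves the sources of every observation. Hence harmlessness is also undecidable for finite attack languages with $\Sigma_o=E=\{a,b\}$, when both events are attackable and truthful reports are not required.

## VIII. Conclusions

A static attack preserves all achievable specifications exactly when every event string has a private observation. This property is decidable, and implies a finite-state filter, for one sensed event or for attack strings of length at most two. Both conclusions fail in every other class HAP$(k,\ell)$. Two questions remain open. Our procedure for one sensed event gives no complexity bound, and we have not determined the length threshold when only one of several sensed events is attackable.

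## Appendix A. Proof of Theorem 1

Let $F$ be a filter from $\pi$ to $\pi'$ and let $\mathcal S'$ be a supervisor. Define $\mathcal S$ by (2). For every $s\in L(G)$,
$$\bigcup_{t\in\Phi^\pi(s)}\mathcal S(t)=\bigcup_{t'\in\Phi^{\pi'}(s)}\mathcal S'(t').$$
By (1) and induction on the length of strings, the two large languages coincide.

For the converse, let $L^\circ$ consist of the strings of $L(G)$ without $\kappa$. For $t'\in\Sigma_o^*$, consider the supervisor that enables $\kappa$ only at $t'$ and always enables all other events. Its large language under $\pi'$ is the regular language
$$K_{t'}=L^\circ\cup\{s\kappa:s\in L^\circ,\ t'\in\Phi^{\pi'}(s)\}.$$
Let $\mathcal S_{t'}$ achieve $K_{t'}$ under $\pi$, and put $F(t)=\{t':\kappa\in\mathcal S_{t'}(t)\}$. For $s\in L^\circ$,
$$t'\in\Phi^{\pi'}(s)\iff s\kappa\in K_{t'}\iff t'\in F(\Phi^\pi(s)).$$
Since $s\kappa$ and $s$ have the same observations, $F$ is a filter.

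For small languages, use $\mathcal S(t)=\bigcap_{t'\in F(t)}\mathcal S'(t')$, where the empty intersection is $\Sigma$. In the converse, disable $\kappa$ only at $t'$, and put $F(t)=\{t':\kappa\notin\mathcal S_{t'}(t)\}$. ∎

## Appendix B. Proof of Theorem 2

1\) Given a filter $F$ for $\pi$, let $D=\{t\in\Phi^\pi(L(G)):F(t)\ne\emptyset\}$. This set meets every $\Phi^\pi(s)$. If $t\in D\cap\Phi^\pi(s)$, then $F(t)=\{P(s)\}$, so $t$ is private. If $F$ is finite-state, then $D$ is regular.

Conversely, let $D$ be a set of private observations that meets every $\Phi^\pi(s)$. Then
$$F=\{(t,P(s)):s\in L(G),\ t\in D\cap\Phi^\pi(s)\}$$
is a filter for $\pi$. If $D$ is regular, a finite transducer realizes $F$ by simulating $G$ and automata for the attack languages and for $D$.

2\) This follows from part 1 and Theorem 1 with $\pi'=\iota$.

3\) Necessity follows from part 2 applied to $G_E$. For sufficiency, take any plant over $E$ and any string $s$ of it. An observation whose only source is $P(s)$ is private in that plant, so part 2 applies. ∎

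## Appendix C. Proof of Proposition 1

A string $s$ has no private observation exactly when $\Phi(s)\subseteq\Phi(E^*-\{s\})$. This is an inclusion between effectively regular languages, so we can search for such an $s$.

For the second claim, enumerate the regular sets $D\subseteq\Phi(E^*)$. The set $D$ meets every $\Phi(s)$ if and only if the regular language
$$\Phi^{-1}(D)=\{s\in E^*:\Phi(s)\cap D\ne\emptyset\}$$
equals $E^*$. It consists of private observations if and only if the finite-state relation $\{(t,s):t\in D\cap\Phi(s)\}$ is single-valued. Single-valuedness of finite transducers is decidable [15]. Theorem 2 gives the claim. ∎

## Appendix D. Proof of Theorem 3

If some $A_\sigma$ contains $\varepsilon$, the empty string has no private observation. Assume that this is not the case. For $\ell=1$, the attack is then harmless exactly when each $A_\sigma$ contains a symbol that lies in no other attack language.

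*Upper bound for $\ell=2$.* Let $E(y)=\{\sigma\in E:y\in A_\sigma\}$. For input symbols $t_1,t_2,\dots$, let $S_i$ be the set of sources of $t_1\cdots t_i$. Then $S_0=\{\varepsilon\}$, $S_1=E(t_1)$, and
$$S_{i+1}=S_iE(t_{i+1})\ \cup\ S_{i-1}E(t_it_{i+1}).\tag{3}$$

We claim that $S_{i-1}=\{s\}$ and $S_i=\{s'\}$ imply $|s'|-|s|\in\{0,1\}$. This is clear for $i=1$. Suppose that $S_i=\{s'\}$ and $S_{i+1}=\{s''\}$. If the first term of (3) is nonempty, then $|s''|-|s'|=1$. Otherwise $S_{i-1}$ is a singleton $\{s\}$, and $|s''|-|s'|=1-(|s'|-|s|)$. The claim follows by induction.

Two such singletons are therefore related in one of three ways: $s'=s$; or $s'=s\sigma_0$ for an event $\sigma_0$; or they are incomparable in the prefix order. Let a deterministic automaton store $t_i$, the sizes of $S_{i-1}$ and $S_i$ capped at two, and, for two singletons, their relation including $\sigma_0$.

These data can be updated. The capped size of $S_{i+1}$ is immediate unless both terms of (3) are singletons $\{s'\sigma'\}$ and $\{s\sigma\}$. These coincide exactly when $s'=s$ and $\sigma'=\sigma$. For the new relation, the case $s''=s'\sigma'$ is immediate. If $s''=s\sigma$, there are three cases.

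- If $s'=s$, then $s''=s'\sigma$.
- If $s'=s\sigma_0$, then $s''=s'$ when $\sigma=\sigma_0$, and they are incomparable otherwise.
- If $s$ and $s'$ are incomparable, so are $s''$ and $s'$.

Thus an automaton with $O(k|\Sigma_o|)$ states recognizes the set $D$ of all private observations. A nondeterministic automaton with the same states recognizes $\Phi^{-1}(D)$. Harmlessness is the universality of this automaton, which is in PSPACE. If it holds, Theorem 2 gives a finite-state filter.

*Lower bound.* Universality is PSPACE-complete for nondeterministic automata over $\{a,b\}$ in which every state is both initial and marked [16]. Given such an automaton, use its transitions as foreign symbols. Let $A_\sigma$ contain $\sigma$, the transitions labeled $\sigma$, and every pair of symbols that is not a path.

These pairs lie in both attack languages, so no factorization of a private observation uses one. A private observation of $s$ is therefore factorized symbol by symbol, and all its adjacent pairs are paths. For $|s|\ge2$, it is a path labeled $s$. Conversely, every such path is private. Strings of length at most one are private observations of themselves. Since the automaton's language is closed under factors, it is universal exactly when the attack is harmless.

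For $k>2$, add secure events whose symbols occur in no other attack string. They split every observation into independent parts and do not change harmlessness. ∎

## Appendix E. Proof of Theorem 4

Write $B=A_b$. If $\varepsilon\in B$, no observation is private and both conditions fail. Assume $\varepsilon\notin B$. The *count* of a private string is the unique $n$ for which it lies in $B^n$. If a product $x_1\cdots x_n$ of strings of $B$ is private, so is every subproduct $x_i\cdots x_j$.

Suppose that all powers of $x=x_1\cdots x_m$, with $x_j\in B$, are private. Then $x^*\{x_1\cdots x_j:0\le j<m\}$ is a regular set of private strings with all counts. By Theorem 2, the attack is harmless and has a finite-state filter.

Conversely, let the attack be harmless. Take a nondeterministic automaton without $\varepsilon$-transitions whose only initial and marked state is $0$, and whose first-return paths to $0$ are labeled exactly by $B$. The *weight* of a run is the number of its transitions entering $0$. Then $t\in B^n$ exactly when $t$ has an accepting run of weight $n$.

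A state is *useful* at a position of $t$ if some accepting run is in that state there. The *width* of $t$ is the largest number of useful states at one position. If $t$ is private, all accepting runs through a given state at a given position have the same weight so far. Otherwise, splicing them would give two total weights. Call this weight the *level* of the state at that position.

*Step 1: bounding the weight gained on one factor.* Let $d$ be least such that private strings of width at most $d$ have unbounded counts. Choose $N\ge1$ such that every private string of count $N$ has width at least $d$.

Let $t=x_1\cdots x_n$ be a private product of width at most $d$, and let $\rho$ be a run following this factorization. Throughout $x_j$, endpoints included, $\rho$ has level $j-1$ or $j$. Suppose that some accepting run enters $0$ at least $2N+3$ times while reading $x_j$. These visits have consecutive levels. So $N+1$ consecutive visits have levels all below $j-1$ or all above $j$.

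These visits enclose a factor $y$ of $x_j$ that is private with count $N$. Every accepting run on $y$ extends to an accepting run on $t$, and its levels within $y$ avoid $j-1$ and $j$. At each position of $y$, the state of $\rho$ therefore differs from all states useful for $y$. The width of $t$ thus exceeds that of $y$, which is at least $d$. This is a contradiction. Hence every accepting run on $t$ gains at most $2N+2$ on each $x_j$.

*Step 2: passing to finitely many factors.* The *type* of $y\in B$ is the set of triples $(p,\min(c,2N+3),q)$ such that $y$ has a run of weight $c$ from $p$ to $q$. Let $B_0\subseteq B$ contain one representative of each of the finitely many types.

Replace each $x_j$ in $t$ by its representative. An accepting run on the new product gives an accepting run on $t$ with the same capped gains. By Step 1 the cap is never reached, so both runs have weight $n$. Thus there are arbitrarily long private products over $B_0$.

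*Step 3: finding a period.* An infinite factor-closed language over a finite alphabet contains all finite factors of some recurrent infinite word, that is, a word in which every factor occurs infinitely often. This follows from König's lemma and Birkhoff's recurrence theorem [17]. So there is a recurrent sequence $\omega$ over $B_0$ whose finite factors all have private products.

We identify a finite sequence $u$ with its product and write $\|u\|$ for its number of terms. Let $U(u)$ be the set of states reached from $0$ on $u$. Let $V(v)$ be the set of states from which $v$ leads to $0$. Both sets contain $0$, and therefore
$$U(u)\subseteq U(u'u),\qquad V(v)\subseteq V(vv').$$

Choose nonempty $u$ and $v$, with $uv$ a factor of $\omega$, that maximize $|U(u)|+|V(v)|$. Put $U=U(u)$ and $V=V(v)$. By recurrence, some $uvwuv$ is a factor of $\omega$. Put $x=vwu$. Maximality gives $U(ux)=U$ and $V(xv)=V$. So reading $x$ from $U$ leads only into $U$, and a state from which $x$ leads into $V$ lies in $V$. An accepting run on $x^n$ is therefore in $U\cap V$ at every boundary of a copy of $x$.

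For $p\in U\cap V$, fix a run from $0$ to $p$ on $u$, of weight $\alpha(p)$, and a run from $p$ to $0$ on $v$, of weight $\beta(p)$. Consider a run on $x$ of weight $c$ from $p$ to $q$, where $p,q\in U\cap V$. Since $uv$ and $uxv$ are private,
$$\alpha(q)+\beta(q)=\|uv\|,\qquad \alpha(p)+c+\beta(q)=\|uv\|+\|x\|.$$
Hence $c=\|x\|+\alpha(q)-\alpha(p)$. By telescoping, every accepting run on $x^n$ has weight $n\|x\|$. All powers of $x$ are thus private.

For one sensed event, harmlessness is therefore equivalent to the existence of a finite-state filter. Running the two searches of Proposition 1 in parallel decides it. ∎

## Appendix F. Proof of Theorem 5

An *integer weighted automaton* $\mathcal W$ over $\Gamma$ is a finite nondeterministic automaton with an integer weight on each transition. It accepts the strings that label a path of total weight zero from the initial state to a marked state. It is undecidable whether $\mathcal W$ accepts all of $\Gamma^*$ [18].

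*Step 1: the tick language.* Let $E=\{a,b\}$ and $I=\{1,2\}$. Choose a positive integer $N$ that bounds $|\Gamma|$ and the absolute values of the weights.

Call $babb$ and $bbbb$ *cells*, and call $b$, $bb$ and $ba$ *bursts*. Each cell is a product of two bursts and also of three bursts. So a product of $m$ cells with $4N\le m\le6N$ is a product of exactly $12N$ bursts.

Let $h$ be a morphism that maps the letters of $\Gamma$ to distinct products of $5N$ cells. A *piece* is a string over $E$ that begins and ends with $b$ and has no factor $aa$. The pieces $h(g)b$ with $g\in\Gamma^*$ are *coded*.

Consider a transition of $\mathcal W$ with label $\gamma$ and weight $d$. A *round* for it is a tick string in which $12N$ bursts on track 1 alone alternate with $12N$ bursts on track 2 alone, starting with track 1. Track 1 must spell $h(\gamma)$, and track 2 must spell a product of $5N+d$ cells.

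Let $R$ consist of the following tick strings.

- **(R1)** A sequence of rounds along a path of $\mathcal W$ from the initial state to a marked state, followed by $(\{1,2\},b)$.
- **(R2)** A piece that is not coded, with every tick on both tracks.

The set $R$ is regular, and its strings have three properties.

- **(a)** Both tracks spell pieces.
- **(b)** Any three consecutive ticks involve both tracks.
- **(c)** A tick with event $a$ on track $i$ directly follows a tick on track $i$.

Take $\mathcal T$ as in Section VI. By (b), segments have length at most three. By (c), segments with event $a$ have length one.

Call a piece *matched* if both tracks of some string of $R$ spell it. Pieces that are not coded are matched by (R2). A coded piece $h(g)b$ is matched exactly when $\mathcal W$ accepts $g$. Indeed, in (R1), track 1 determines the label of the path, and equal track lengths force weight zero. Conversely, given a path of weight zero, cut $h(g)$ into successive groups of $5N+d$ cells for track 2. Thus $\mathcal W$ is universal if and only if every piece is matched.

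*Step 2: the attack.* A string is *bad* if it is an illegal pair or has the form $eae'$ with transitions $e$ and $e'$. A *trap* is a string of length at most three with a bad factor. For $\sigma\in\{a,b\}$, put
$$A_\sigma=\{\sigma\}\cup\{\text{segments with event }\sigma\}\cup\{\text{traps}\}.$$
Traps lie in both languages, so no factorization of a private observation uses a trap. We show that the attack is harmless if and only if every piece is matched.

*(IF)* Write $s\in E^*$ as $a^{n_0}v_1a^{n_1}\cdots v_ra^{n_r}$, where the $v_j$ are pieces and $n_j\ge2$ for $0<j<r$. Replace each $v_j$ by an accepting path of $\mathcal T$ on which both tracks spell $v_j$. By (F), the result $t$ lies in $\Phi(s)$.

The string $t$ has no bad factor and no symbol $b$. Every factorization therefore isolates the symbols $a$ and cuts each path into segments. On a path of kind (R2), all segments are single transitions. On a path of kind (R1), each inner state carries one track, so all segments of the factorization belong to one track. In both cases the events spell $v_j$. Hence $t$ is private.

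*(ONLY IF)* Let $v$ be a piece and let $t$ be a private observation of $aavaa$. Fix a factorization that witnesses $t\in\Phi(aavaa)$. It uses no trap, so it renders each event $a$ by one symbol: either $a$, or a transition with event $a$.

The first two symbols of $t$ form a legal pair, since otherwise they could be merged into a trap. By (a) and (c), two transitions with event $a$ are never consecutive. By (a), such a transition neither leaves the initial state nor enters a marked state. The pair is therefore $aa$. The same argument applies to the last two symbols, so $t=aaxaa$.

We next show that every suffix of $t$ has a factorization. By induction, it suffices to find an attack string at the start of each nonempty suffix. If the suffix starts with $a$ or $b$, take that symbol. Otherwise it starts with a transition and has length at least three. If its first three symbols contain an illegal pair, they form a trap. If not, the suffix starts with a path of length three, or with a shorter path ending in a marked state. The first state of this path carries some track $i$. By (b), or because marked states carry all tracks, the path starts with an $i$-segment.

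Suppose now that $t$ has a bad factor, and take one that starts leftmost. The prefix before it has no illegal pair, and it is empty or starts with $a$. It thus consists of symbols $a$ and paths from the initial state. Since every state carries some track, (F) gives a factorization of this prefix. The bad factor is a trap, and the remaining suffix has a factorization. This contradicts privacy.

Hence $t$ has no bad factor. The string $x$ renders the piece $v$ without traps, so it neither starts nor ends with $a$ and has no factor $aa$. Since $b$ and the strings $eae'$ cannot occur in $t$, the string $x$ consists of transitions only. All pairs in $t$ are legal, so $x$ is an accepting path. By (F), each track spells a source of $x$. By the privacy of $t$, both tracks spell $v$. Thus $v$ is matched. ∎

## Appendix G. Proof of Theorem 6

Statement 3 implies statement 2 by Theorems 3 and 4. Statement 2 implies statement 1 by Proposition 1. If statement 3 fails, then $k\ge2$ and $\ell\ge3$. Adding secure events as in Appendix D reduces HAP$(2,3)$ to HAP$(k,\ell)$, so statement 1 fails by Theorem 5. ∎

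## Appendix H. Proof of Theorem 7

We use the tracks $I=\{0,1,2\}$. All ticks have event $b$, so we write only their track sets. Let $c_i$ denote the number of ticks on track $i$ so far. A tick string is *balanced* if, just after each tick $T$, the numbers $c_i$ with $i\in T$ are equal. For a balanced string ending with $\{0,1,2\}$, the common final value is its *count*.

*Step 1: simulating $M$.* Encode the counter values $m,n$ by $z=2^m3^n$, as in [19]. Let $p$ be a nonhalting control state, and let $z\equiv r\pmod 6$ with $1\le r\le6$. The successor of $(p,z)$ is $(p',\lambda z)$, where $p'$ and $\lambda\in\{1,2,3,\frac12,\frac13\}$ depend only on $p$ and $r$. Both $\lambda r$ and $6\lambda$ are integers. Let $z_0=1,z_1,\dots$ be the values along the run of $M$.

For integers $m,n\ge-6$, put
$$[m,n]=\{0\}^7\{1\}^{7+m}\{2\}^{7+n}.$$
This block adds $(m,n)$ to the differences $(c_1-c_0,\ c_2-c_0)$. The blocks $Z_1=\{0,1\}\{2\}$ and $Z_2=\{0,2\}\{1\}$ preserve both differences, and balance at $Z_i$ means that the $i$th difference is zero. Define
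$$\mathrm{Step}(p,r)=[-r,\lambda r]\,[-6,6\lambda]^*\,Z_1\,[1,-1]^*\,Z_2.$$
From differences $(z,0)$ with $z\ge1$, a balanced passage exists exactly when $z\equiv r\pmod6$. It is unique, it passes through $(0,\lambda z)$, and it ends at $(\lambda z,0)$.

Let $R_0$ be the union of the languages
$$[1,0]\ \mathrm{Step}(p_0,r_0)\cdots\mathrm{Step}(p_{j-1},r_{j-1})\ [-1,0]^*\ \{0,1,2\},\qquad j\ge0,$$
where $p_0$ is the initial control state and $p_{i+1}$ is the successor determined by $(p_i,r_i)$. This set is regular. Its balanced strings are exactly one string $w_j$ for each $j$ such that $M$ makes at least $j$ steps. The count of $w_j$ is
$$n_j=8+7z_j+\sum_{i<j}\bigl(7\lceil z_i/6\rceil+7z_{i+1}+2\bigr).$$
So $n_0=15$, $n_j\ge2j$, and $n_{j+1}-n_j\le42z_j+2\le6n_j$.

Obtain $R$ from $R_0$ by inserting between zero and six copies of $\{0\}\{1\}\{2\}$ before each tick on track 0, and by adding the strings $\{0,1,2\}^n$ for $1\le n\le14$. Insertions do not affect balance, and they turn $w_j$ into strings of every count from $n_j$ to $7n_j$.

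If $M$ halts, only finitely many counts occur. If it does not halt and $n\ge15$, take the largest $j$ with $n_j\le n$. Then $n<n_{j+1}\le7n_j$. Hence
$$R\text{ has a balanced string of every count }n\ge1\iff M\text{ does not halt}.\tag{4}$$

*Step 2: the attack.* Take $\mathcal T$ for $R$ as in Section VI. The strings of $R$ are concatenations of blocks from a finite set, each involving all three tracks. So there are finitely many segments. Let $B_0$ consist of the segments and the symbol $b$. Put $A_a=\{a\}$ and
$$A_b=B_0\cup\{yy':y,y'\in B_0\cup\{a\},\text{ the pair at their junction is illegal}\}.$$

Let $t$ be a private observation of $ab^na$ with $n\ge1$, and fix a witnessing factorization. It uses none of the added strings $yy'$, because splitting one would give a longer source. It has no illegal junction, because merging the two factors would give a shorter source. Hence $t=axa$ for an accepting path $x$.

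Suppose that the label of $x$ has a tick on tracks $i$ and $j$ after which $c_i\ne c_j$. By (F), the prefix of $x$ up to this tick has factorizations into $c_i$ and into $c_j$ segments, and the rest of $x$ is a product of $i$-segments. This contradicts privacy. So the label is balanced, and its count is $n$ by (F) and privacy.

Conversely, suppose that all counts occur. In $s\in E^*$, replace each maximal block $b^n$ by an accepting path whose label is balanced with count $n$. The result lies in $\Phi(s)$ and has no illegal pair. Every factorization thus isolates the symbols $a$ and cuts the paths into segments.

At each position of such a path, let $f$ be the common value of $c_i$ over the tracks carried by the current state. It is well defined by balance, and each segment raises it by one. Every factorization of the path therefore has $n$ segments, and the observation is private. With (4), this proves statement 1.

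*Step 3: filters.* Suppose that $M$ repeats a configuration. Then it does not halt and the $z_j$ are bounded. The differences along the balanced strings of $R$ are bounded as well, so these strings form a regular language. The private observations constructed in Step 2 then form a regular set, and Theorem 2 gives a finite-state filter.

Conversely, let $D$ be a regular set of private observations that meets every $\Phi(s)$. Then $M$ does not halt. Let $R'$ be the set of labels of the accepting paths $x$ with $axa\in D$. This set is regular. By Step 2, its strings are balanced and have unbounded counts.

Let $R''$ consist of the strings of $R_0$ that yield a member of $R'$ by the insertions of Step 1. These insertions form a finite substitution, so $R''$ is regular and infinite. It contains only strings $w_j$. If $M$ never repeated a configuration, then $z_j\to\infty$. For a large $j$ with $w_j\in R''$, pumping the final factor $[-1,0]^{z_j}$ would give an unbalanced member of $R''$. This contradiction proves statement 2.

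*Step 4: the alphabet and completeness.* Encode the transitions of $\mathcal T$ by distinct nonempty strings of equal length over two foreign symbols, keeping $a$ and $b$. This morphism is injective, so it preserves sources. Its images and inverse images preserve regularity. Both statements therefore remain true.

Halting from empty counters is $\Sigma_1^0$-complete [19]. It reduces to repeating a configuration: add a counter that counts steps, simulate the three counters by two, and replace halting by an idle loop. Together with Proposition 1, this gives both completeness claims. ∎
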